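# EXACT MARGINAL INFERENCE FOR LOGICAL CREDAL NETWORKS: WHEN TREEWIDTH SUFFICES AND WHEN IT CANNOT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Logical Credal Networks (LCNs) describe sets of distributions through probability bounds on formulas and a local Markov condition. The recent Credal Junction Tree (CJT) method reduces exact inference in a chain-graph LCN to a nonlinear program with $O(n2^w)$ variables, where $w$ is the width of a junction tree. Its guarantee requires every independence assertion to fit in a cluster or follow from the separators, and the query and evidence to share a cluster. This can force $w\ge n-2$ on networks of treewidth two. We give an exact quadratic program of the same order of size under a strictly weaker condition. It allows directed cycles, zero probabilities and scattered evidence. We also characterize the graphs on which factorizing distributions always give the exact bounds. Finally, we show that some condition is unavoidable. At constant treewidth and with only three undirected edges, inference is NEXP-complete, and exact formulations unconditionally need size $2^{\Omega(n)}$.

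## 1 INTRODUCTION

Probabilistic logics let a modeler state partial knowledge, and independence assumptions make the conclusions informative. Logical Credal Networks (Marinescu et al., 2022) offer both. Their original exact inference method uses one variable for each of the $2^n$ truth assignments. The ARIEL algorithm (Marinescu et al., 2023) scales further but is approximate.

Anonymous (2026) introduced CJT, which replaces the joint distribution by cluster marginals. Its exactness theorem has a costly hypothesis. An independence assertion mentions all non-descendants of an atom, so an assertion that the separators do not imply may need a cluster containing almost the whole network. On directed acyclic graphs, one can avoid this by optimizing over conditional tables (de Campos & Cozman, 2004). That remedy is unsound for general LCNs, because their models need not factorize when some probabilities are zero.

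**Contribution.** We determine how far the hypotheses of the CJT theorem can be relaxed.

1. We introduce the Framed Junction Tree (FJT) program, with $O(n2^w)$ variables. It is exact for any LCN, cyclic or not, once one cluster contains a polynomial-time computable set called the *core* (Theorem 1). The CJT hypotheses imply this requirement, and the saving can be exponential.
2. We give a necessary and sufficient graphical condition for factorizing distributions to yield exact bounds (Theorem 2).
3. We show that parentless chain components need not share a cluster, at the price of a factor linear in the number of sentences (Theorem 3).
4. We prove that no exact formulation has size subexponential in $n$ on all chain-graph LCNs of constant treewidth, and that inference on them is NEXP-complete (Theorem 4).

Like the CJT theorem, our positive results bound the size of a nonconvex program, not the time needed to solve it. All proofs are in the Appendix.

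## 2 BACKGROUND

### 2.1 Logical Credal Networks

An LCN has a set $V$ of $n$ binary atoms and $m$ sentences $\ell\le P(\varphi\mid\psi)\le u$, where $\varphi$ contains an atom and $\psi$ may be absent. As in Anonymous (2026), a sentence means $\ell P(\psi)\le P(\varphi\wedge\psi)\le uP(\psi)$.

The *graph* $G$ has an arc $v'\to v$, for $v'\ne v$, when some sentence has $v$ in $\varphi$ and $v'$ in $\varphi$ or $\psi$. Two opposite arcs form an *undirected edge*. Paths in $G$ follow the arcs, and a *component* is a strongly connected component. The graph is a *chain graph* if every arc inside a component has its reverse.

We write $\mathrm{pa}(v)$ for the in-neighbors of $v$, and $\mathrm{pa}(B)=\bigcup_{v\in B}\mathrm{pa}(v)\setminus B$. The *family* of a component $B$ is $B\cup\mathrm{pa}(B)$. The atoms of each sentence lie in one family. Let $\mathrm{de}(v)$ be the set of atoms reachable from $v$ in $G-\mathrm{pa}(v)$, including $v$. Its complement $\mathrm{nd}(v)$ contains $\mathrm{pa}(v)$.

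**Definition 1 (local Markov condition).** *The assertion of $v$ states that $v$ is independent of $\mathrm{nd}(v)\setminus\mathrm{pa}(v)$ given $\mathrm{pa}(v)$. Equivalently, some conditional probability table $\theta_v$ satisfies*

$$p(x_v,x_{\mathrm{nd}(v)})=\theta_v(x_v\mid x_{\mathrm{pa}(v)})\,p(x_{\mathrm{nd}(v)})\quad\text{for all }x.\tag{1}$$

A *model* is a distribution satisfying all sentences and assertions, and $\mathcal D_{\rm LCN}$ is the set of models. Note that (1) holds whenever $v$ is almost surely a function of its parents.

A query $a$ and evidence $e$ are conjunctions of formulas, called *conjuncts*. Let $Q$ be the set of atoms they mention. The lower and upper probabilities are the infimum and supremum of

$$\mathrm{Val}=\{P(a\mid e):p\in\mathcal D_{\rm LCN},\ P(e)>0\}.$$

We call a program *exact* if the values of its objective on its feasible set are precisely $\mathrm{Val}$. The direct $2^n$ program has this property. So does CJT for marginal queries, under the hypotheses below.

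### 2.2 Junction Trees and Factorization

A *junction tree* is a tree of clusters of atoms in which the clusters containing any given atom form a nonempty subtree. Its *width* $w$ is the largest cluster size minus one. We may assume that it has at most $n$ clusters. It *hosts* a set, formula or assertion whose atoms lie in one cluster. Let $G^*$ be the undirected graph joining atoms that share a cluster.

CJT uses a tree that hosts every family (Anonymous, 2026, Appendix G). Theorem 6 of that paper proves exactness for chain graphs under four hypotheses:

- **(H1)** The tree is a junction tree.
- **(H2)** Every sentence is hosted.
- **(H3)** Each assertion is hosted, or its conditioning set separates its two sides in $G^*$.
- **(H4)** $Q$ is hosted.

For conditional queries, CJT also imposes a floor $P(e)\ge\varepsilon$, which may exclude models.

**Example 1 (the cost of H3).** Take components $\{X_i,X_i'\}$ for $1\le i\le r$, with $r\ge3$ and arcs from $X_{i-1}$ to both $X_i$ and $X_i'$. Add a path $Y_1\to\dots\to Y_r$ and an atom $C$ with parents $X_r,Y_r$. The families fit in a tree of width two. Since $X_r$ and $Y_r$ share a family, no set separates them in $G^*$. Thus H3 forces the assertion of $X_r$ to be hosted, and it mentions $n-1$ atoms.

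Suppose the sentences make $X_1$ and $Y_1$ fair, make the other $X$ and $Y$ atoms copies of them, and set $C=X_r\oplus Y_r$. Then $P(C)=1/2$ in every model. At width two, CJT imposes no assertion and returns $[0,1]$.

**Example 2 (models need not factorize).** Take the sentences

$$P(A\leftrightarrow A')=P(B\leftrightarrow B')=1,\qquad P(A)=P(B)=\tfrac12,$$
$$P(C\mid A\oplus B)=1,\qquad P(C\mid\neg(A\oplus B))=0.$$

Every atom is a function of its parents, so every coupling of $A$ and $B$ gives a model. Hence $P(C)$ ranges over $[0,1]$, whereas models that factorize over the components have $P(C)=1/2$.

The factorization stated for all models in Section 2.2 of Anonymous (2026) therefore needs an assumption such as the positivity used by Cozman (2023). The CJT theorem does not depend on that statement.

## 3 FROM LCNS TO PRODUCT MODELS

Inference does not require a model to factorize. It only requires some factorizing model to have the same relevant marginals. This section gives conditions under which one exists.

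### 3.1 Frames

**Definition 2 (frame).** *A frame is an ordered partition of $V$ into blocks $B_1,\dots,B_k$, with contexts $\Pi_i\subseteq V_{i-1}$, where $V_i=B_1\cup\dots\cup B_i$. It must satisfy:*

- **(F1)** $\mathrm{pa}(B_i)\subseteq\Pi_i$.
- **(F2)** *From each $s\in\Pi_i$ to each atom of $B_i$ there is a path whose first arc leaves the component of $s$.*

*The scope of block $i$ is $S_i=B_i\cup\Pi_i$. A product distribution has the form $\prod_i\kappa_i(x_{B_i}\mid x_{\Pi_i})$, for conditional probability tables $\kappa_i$.*

A *natural frame* lists the components in a topological order and takes $\Pi_i=\mathrm{pa}(B_i)$. Its scopes are the families.

We treat the query as an extra index, with $B_{k+1}=\varnothing$ and $\Pi_{k+1}=S_{k+1}=Q$. Let $\prec$ be the transitive closure of the relation "$B_i$ meets $\Pi_j$" on indices, and let $\preceq$ also allow equality.

### 3.2 Safe Blocks

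**Definition 3 (interface and safety).** *The interface $I_i$ consists of the atoms of $V_{i-1}\setminus\Pi_i$ that lie in some $\Pi_j$ with $j>i$, where $j\preceq l$ and $i\prec l$ for some $l\le k+1$. Block $i$ is safe if $B_i$ is independent of $I_i$ given $\Pi_i$ in every model. A frame is safe if all its blocks are.*

Informally, the interface holds the earlier atoms whose influence later meets that of $B_i$. A safe block may depend on other earlier atoms in any way.

**Definition 4 (shielded block).** *Let $R_i$ be the set of atoms from which $I_i$ is reachable in $G-\Pi_i$, including $I_i$ itself. Block $i$ is shielded if $G[R_i]$ has no cycle and $\mathrm{de}(u)\cap\Pi_i=\varnothing$ for every $u\in R_i$. An undirected edge counts as a cycle.*

**Proposition 1 (sufficiency).** *Block $i$ is safe in each of the following cases.*

- *(a) It has one atom.*
- *(b) It is shielded.*
- *(c) It is a component of a chain graph, and in every model the support of each well-defined row $p(x_{B_i}\mid x_{\Pi_i})$ is connected under single-atom flips.*

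Cases (a) and (b) depend only on the graph and $Q$. Case (c) applies, for instance, when the sentences make these rows positive.

### 3.3 The Core

Fix a topological order of the components. For a set $K$ closed under taking parents, let $\mathcal F_K$ be the following frame. Its first block is $K$, with empty context, and is omitted if $K=\varnothing$. The other components follow in order, with their parents as contexts.

Start with $K=\varnothing$. While some component outside $K$ has at least two atoms and is not shielded in $\mathcal F_K$, add that component and all its ancestors to $K$. This takes polynomial time. We call the final $K$ the *core*.

**Proposition 2 (core).** *For every LCN and query, the core $K$ gives a safe frame $\mathcal F_K$. If the LCN is a chain-graph LCN, then every tree that hosts its families and satisfies H1–H4 also hosts $K$.*

## 4 EXACT LCN INFERENCE WITHOUT HOSTED ASSERTIONS

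The variables of FJT are the tables $\kappa_i$ and $\theta_v$, a scalar $\lambda$, and the messages of junction tree propagation. The message equations compute three things for the product distribution $\prod_i\kappa_i$: its marginals $q_i$ on the scopes, $\alpha=P(a\wedge e)$, and $\beta=P(e)$. Writing $N_v=S_i\cap\mathrm{nd}(v)$ for $v\in B_i$, the program is

$$
\begin{aligned}
\inf/\sup\quad&\lambda\alpha\\
\text{s.t.}\quad&\kappa_i,\theta_v\text{ are conditional probability tables},\\
&\text{the message equations for }q_i,\alpha,\beta,\\
&\text{each sentence, imposed on a }q_i\text{ whose scope contains it},\\
&q_i(x_v,x_{N_v})=\theta_v(x_v\mid x_{\mathrm{pa}(v)})\,q_i(x_{N_v})\qquad\forall i,\ v\in B_i,\ x,\\
&\lambda\beta=1.
\end{aligned}
$$

We call the equations involving $N_v$ the *local rows*. The last row, in the manner of Charnes & Cooper (1962), removes the need for a floor on $P(e)$.

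**Theorem 1 (exactness).** *Take any LCN, a safe frame, and a junction tree of width $w$ that hosts $S_1,\dots,S_k$ and each conjunct of the query and evidence. Then FJT is exact. It has $O(n2^w)$ variables and $O(n2^w+m)$ constraints, all of degree at most two.*

*In particular, for every LCN it suffices to host the families, the core and the individual conjuncts.*

By Proposition 2, Theorem 1 applies to every tree built by CJT that satisfies H1–H4. It also applies far more widely. Literals are always hosted, so observations need not share a cluster.

In Example 1, the interface of each pair $\{X_i,X_i'\}$ contains only $Y$ atoms. Every pair is therefore shielded and the core is empty. For any sentences with that graph, FJT computes the bounds on $P(C)$ with $O(n)$ variables, while H3 requires at least $2^{n-1}$.

The shielding condition is the best possible one for natural frames.

**Theorem 2 (characterization).** *Fix a graph $G$ and a natural frame, and compute the interfaces with $Q=\varnothing$. The following are equivalent.*

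- *(i) Every block with at least two atoms is shielded.*
- *(ii) For every LCN with graph $G$, and every query and evidence lying together in one family, the product models give the same lower and upper probabilities as $\mathcal D_{\rm LCN}$.*

When products fail, as in Example 2, mixtures of products may still suffice.

**Theorem 3 (parentless components).** *In a chain-graph LCN, let $K$ be a union of components $B$ with $\mathrm{pa}(B)=\varnothing$, and suppose that $\mathcal F_K$ is safe. Let a junction tree of width $w$ host the families and conjuncts, but not necessarily $K$. Then there is an exact quadratic program with $O((m+1)n2^w)$ variables and constraints.*

*In particular, this holds for every chain-graph LCN in which each component that has a parent is a single atom.*

## 5 LOWER BOUNDS

One might hope that a better formulation handles every chain-graph LCN at treewidth cost. Three undirected edges in components with parents already rule this out.

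Let $\mathcal C_w$ be the class of chain-graph LCNs that have at most three undirected edges, use only the bounds $0,\frac12,1$, and have a junction tree of width at most $w$ hosting all families. The *size* of a program is its number of variables plus its number of constraints.

**Theorem 4 (complexity).** *There is a constant $w_0$ with the following properties.*

- *(a) For infinitely many $n$, there is an $n$-atom LCN in $\mathcal C_{w_0}$ with an atom $W$ such that $P(W)$ takes a finite set of $2^{2^{\Omega(n)}}$ values. Every exact program for $P(W)$ with a continuous objective, and with polynomial equations and weak inequalities of degree at most $d$ as constraints, has size at least $2^{\Omega(n)}/\log(2d)$. Arbitrary real coefficients are allowed.*
- *(b) Given an LCN in $\mathcal C_{w_0}$, an atom $W$ and a rational $c$, deciding whether some model has $P(W)\ge c$ is NEXP-complete. It remains NEXP-hard when the LCN is promised to be consistent and $\overline P(W)\in\{0,1\}$.*

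These instances satisfy H1, H2 and H4, so part (a) shows that no reformulation can simply drop H3. In the worst case, the direct program of Marinescu et al. (2022) is optimal up to the constant in the exponent, even at constant treewidth.

Part (b) also covers formulations that preserve only the optimal value. Feasibility of polynomial systems is in PSPACE (Canny, 1988), so no such formulation can be built in polynomial time unless PSPACE = NEXP. In contrast, Theorems 1 and 3 place the same decision problem in PSPACE whenever they apply at bounded width.

## 6 RELATED WORK

The closest result is the CJT theorem of Anonymous (2026). Cozman (2023) established chain-graph factorization for LCNs under positivity and pointed out the difficulty with zeros, which goes back to Moussouris (1974). Cozman et al. (2025) obtain Gibbs factorizations and multilinear programs for cyclic LCNs through the theory of directed-undirected mixed graphs. We keep the original local Markov condition and include the models that do not factorize.

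Turning elimination messages into program variables is due to de Campos & Cozman (2004) and Cozman et al. (2004). For directed acyclic graphs, Theorem 1 is essentially their construction, and we claim no novelty in that case. Parmentier et al. (2020) impose local independence rows on rooted junction trees for influence diagrams. Shielding resembles the conditions under which information is irrelevant to a decision (Lauritzen & Nilsson, 2001). Proposition 1(c) uses the classical single-site ratio argument (Besag, 1974). Theorem 3 uses the small-support argument of probabilistic satisfiability (Georgakopoulos et al., 1988).

The lower bounds adapt two earlier ideas. Ito et al. (2012) check exponentially many constraints with two no-signaling provers. Pardalos & Vavasis (1991) and Matsui (1996) obtain NP-hardness from a single nonconvex quadratic term. We show that the local Markov condition can express both at constant treewidth.

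## 7 CONCLUSION

Exact LCN inference does not require hosting whole independence assertions. It is enough to host the scopes of a safe frame, and a safe frame can be found from the graph in polynomial time. This extends the CJT guarantee to cyclic networks and scattered evidence, and can reduce the program size exponentially. The core can be large, and our lower bounds show that an exponential cost is then sometimes unavoidable. We have not evaluated FJT experimentally.

## A PROPERTIES OF FRAMES

### A.1 Preliminary Lemmas

By (F1), no arc goes from a block to an earlier block. Hence $\mathrm{de}(v)\cap V_{i-1}=\varnothing$ for $v\in B_i$, and $R_i\subseteq V_{i-1}$.

**Lemma 1 (descendants).** *Let $v\notin B_j$. If $\mathrm{de}(v)$ meets $\Pi_j$, then $B_j\subseteq\mathrm{de}(v)$. Otherwise $B_j\cap\mathrm{de}(v)=\varnothing$.*

*Proof.* Every path entering $B_j$ does so from $\Pi_j$, which gives the second claim. For the first, take $s\in\Pi_j\cap\mathrm{de}(v)$, an atom $b\in B_j$, and a path from $s$ to $b$ as in (F2). If an atom after $s$ on this path were a parent of $v$, then the second atom of the path would reach $v$ and hence $s$. This contradicts (F2). So the path avoids $\mathrm{pa}(v)$, and $b\in\mathrm{de}(v)$. □

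**Lemma 2 (local rows).** *If the scope marginals of a product distribution $p$ satisfy the local rows with tables $\theta$, then $p$ satisfies (1) with the same tables.*

*Proof.* Let $v\in B_i$. By Lemma 1, each other block either lies in $\mathrm{de}(v)$ or has its whole scope in $\mathrm{nd}(v)$. Also $\Pi_i\subseteq\mathrm{nd}(v)$. Sum out the blocks of the first kind in decreasing order, and then the atoms of $(B_i\cap\mathrm{de}(v))\setminus\{v\}$. This gives

$$p(x_v,x_{\mathrm{nd}(v)})=\bar\kappa(x_v,x_{N_v})\,g(x_{\mathrm{nd}(v)}),$$

where $\bar\kappa$ is a partial sum of $\kappa_i$ and $g$ is the product of the remaining tables.

We have $q_i=p(x_{\Pi_i})\kappa_i$. If $p(x_{\Pi_i})>0$, the local row gives $\bar\kappa(x_v,x_{N_v})=\theta_v\sum_{x_v'}\bar\kappa(x_v',x_{N_v})$, and multiplying by $g$ gives (1). If $p(x_{\Pi_i})=0$, both sides of (1) vanish. □

**Lemma 3 (replacement).** *Let $p$ be a model and let the frame be safe. Put $\kappa_i=p(x_{B_i}\mid x_{\Pi_i})$, choosing undefined rows arbitrarily. Then $\tilde p=\prod_i\kappa_i$ has the same marginal as $p$ on each of $S_1,\dots,S_k,Q$.*

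*Proof.* Set $\kappa_{k+1}=1$ and $p_i=p(x_{V_i})\prod_{j>i}\kappa_j$, so that $p_0=\tilde p$. Fix $l\le k+1$. The distribution $p_{l-1}$ agrees with $p$ on $\Pi_l$, and hence on $S_l$. It suffices to show that $p_i$ and $p_{i-1}$ agree on $S_l$ for $1\le i<l$.

Let $J=\{j>i:j\preceq l\}$ and $Y=V_i\cap\bigcup_{j\in J}\Pi_j$. For $j\in J$, each atom of $\Pi_j$ lies in $Y$ or in a block indexed by $J$. In either distribution, sum out the blocks $j>i$ with $j\notin J$ in decreasing order, and then sum out $V_i\setminus Y$. What remains is that distribution's marginal on $Y$ times $\prod_{j\in J}\kappa_j$. The remaining atoms include $S_l$, so we only need agreement on $Y$.

On $V_i$, the two distributions are $p(x_{V_i})$ and $p(x_{V_{i-1}})\kappa_i$. They agree on $Y$ if $Y\cap B_i=\varnothing$. Otherwise $i\prec l$, so $Y\subseteq S_i\cup I_i$. Safety gives $p(x_{S_i\cup I_i})=p(x_{\Pi_i\cup I_i})\kappa_i$, and they again agree. □

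**Lemma 4 (flips).** *Let $B$ be a component of a chain graph. Let $\mathrm{pa}(B)\subseteq\Pi\subseteq Y$, where no atom of $Y$ is in $B$ or reachable from $B$. In any model, $p(x_Y\mid x_B,x_\Pi)$ is unchanged by flipping one atom of $x_B$, provided both conditioning events have positive probability.*

*Proof.* Let $v\in B$. Its out-neighbors in $B$ are also its parents, so $\mathrm{de}(v)\cap B=\{v\}$. Thus $(B\cup Y)\setminus\{v\}\subseteq\mathrm{nd}(v)$. Marginalizing (1) gives $p(x_B,x_Y)=\theta_v\,p(x_{B\setminus v},x_Y)$, and the same identity holds with $\Pi$ in place of $Y$. Their ratio does not involve $x_v$. □

### A.2 Proof of Proposition 1

(a) If $B_i=\{v\}$, then $\mathrm{pa}(v)\subseteq\Pi_i$ and $\Pi_i\cup I_i\subseteq\mathrm{nd}(v)$. Marginalizing (1) gives the required independence.

(b) List $R_i$ in a topological order $u_1,\dots,u_r$. By the definition of $R_i$, we have $\mathrm{pa}(u_h)\subseteq\Pi_i\cup\{u_1,\dots,u_{h-1}\}$.

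The set $\mathrm{de}(u_h)$ avoids $\Pi_i$, and so it avoids $B_i$ by Lemma 1. It also avoids $u_1,\dots,u_{h-1}$. Indeed, a path inside $\mathrm{de}(u_h)$ that ends in $R_i$ avoids $\Pi_i$, so it lies in $R_i$ and respects the order. Applying (1) to $u_r,\dots,u_1$ in turn gives

$$p(x_{S_i},x_{R_i})=p(x_{S_i})\prod_{h}\theta_{u_h}(x_{u_h}\mid x_{\mathrm{pa}(u_h)}).$$

The product involves only $R_i\cup\Pi_i$. Hence $B_i$ is independent of $R_i\supseteq I_i$ given $\Pi_i$.

(c) Apply Lemma 4 with $\Pi=\Pi_i$ and $Y=\Pi_i\cup I_i$. By connectivity, $p(x_{I_i}\mid x_{B_i},x_{\Pi_i})$ does not depend on $x_{B_i}$. □

### A.3 Proof of Proposition 2

The first block has an empty interface. At termination, every other block is a singleton or is shielded. So $\mathcal F_K$ is safe by Proposition 1.

Now assume a chain graph and H1–H4. Suppose that the component $B_i$ triggers an enlargement of $K$. It is not shielded, so $I_i\neq\varnothing$ in the current frame. Choose $s\in I_i$, with $j$ and $l$ as in Definition 3.

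Since $i\prec l$, there are indices $i=i_0<\dots<i_r=l$ and atoms $v_h\in B_{i_h}\cap\Pi_{i_{h+1}}$ for $0\le h<r$. Consecutive atoms share a family. They form a walk in $G^*$ from $v=v_0\in B_i$ to $\Pi_l$, in which every atom after the first lies outside $V_i$. In the same way, $s\in\Pi_j$ and $j\preceq l$ give such a walk from $s$ to $\Pi_l$.

The set $\Pi_l$ is a clique of $G^*$, because it lies in a family or equals $Q$. Since $\mathrm{pa}(v)\subseteq V_i$, the set $\mathrm{pa}(v)$ does not separate $v$ from $s\in\mathrm{nd}(v)\setminus\mathrm{pa}(v)$. By H3, $\{v\}\cup\mathrm{nd}(v)$ is hosted.

If $K\ne\varnothing$, apply this to the triggering component that is last in the fixed topological order. All of $K$ lies in that component or earlier ones. In a chain graph, $\mathrm{de}(v)\setminus\{v\}$ lies in strictly later components. Hence $K\subseteq\{v\}\cup\mathrm{nd}(v)$, and $K$ is hosted. □

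## B EXACTNESS

### B.1 Proof of Theorem 1

*Size.* Assign each $\kappa_i$ to a cluster that hosts it. Replace clusters by paths of copies, so that the tree has $O(n)$ nodes, each with degree at most three and at most one table $f_C$. Put $f_C=1$ at nodes without a table. For adjacent nodes, impose

$$\mu_{C\to D}(x_{C\cap D})=\sum_{x_{C\setminus D}}f_C\prod_{C'\sim C,\ C'\ne D}\mu_{C'\to C}.$$

These equations involve no division and determine the messages uniquely. The product of $f_C$ with all incoming messages is the marginal on $C$ of the product of all tables (Shafer & Shenoy, 1990). This yields the $q_i$.

Two more copies of the equations yield $\alpha$ and $\beta$. In them, the tables $f_C$ are multiplied by the constant indicator tables of the relevant conjuncts. Every product has at most four variable factors, so $O(2^w)$ auxiliary variables per node make all equations quadratic. There are at most $n2^{w+1}$ local rows and $2m$ sentence rows.

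*Soundness.* At a feasible point, $\prod_i\kappa_i$ satisfies the sentences, and it satisfies (1) by Lemma 2. It is therefore a model. The row $\lambda\beta=1$ gives $P(e)>0$ and $\lambda\alpha=P(a\mid e)$.

*Completeness.* Let $p$ be a model with $P(e)>0$. Take $\theta$ from (1) and $\kappa$ from Lemma 3. Then $q_i$ is the marginal of $p$ on $S_i$, so the sentence rows hold. The local rows follow by marginalizing (1). The marginal on $Q$ is also preserved, so $\lambda=1/P(e)$ gives a feasible point with value $P(a\mid e)$.

The last statement of the theorem follows by taking the frame $\mathcal F_K$ of Proposition 2. □

### B.2 Proof of Theorem 2

Assume (i). The frame is safe by Proposition 1. By Lemmas 2 and 3, every model has the same family marginals as some product model. This gives (ii).

Conversely, let $B_i$ be an unshielded block with at least two atoms. If $G[R_i]$ has a cycle $Z$, choose $u\in Z$. Otherwise put $Z=\varnothing$ and choose $u\in R_i$ with $\mathrm{de}(u)\cap\Pi_i\ne\varnothing$. Let $\Delta$ be the union of the blocks $j\succ i$.

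*Two paths.* There is a path from $u$ to $\Delta$ that avoids $S_i$. It runs inside $R_i$ to an atom of $I_i$, and then through later blocks to the block $B_l$ of Definition 3. Here $l\le k$ because $Q=\varnothing$. Let $B_h$ be the first block of $\Delta$ that this path enters. Let $P_1$ be the part of the path before that entry. It ends at an atom $v_1\in\Pi_h$ outside $B_i\cup\Delta$.

Also take a path from $B_i$ to $B_h$, and let $P_2$ be its part before entering $B_h$. It lies in $B_i\cup\Delta$ and ends at some $v_2\in\Pi_h$. The set $A=B_i\cup P_1\cup P_2\cup Z$ avoids $\Pi_i$.

*The LCN.* Use the following sentences, whose graph is $G$:

- $0\le P(v\mid v')\le1$ for every arc $v'\to v$;
- $P(v)=\frac12$ for $v\in A$, and $P(v)=0$ for $v\notin A$;
- $P(v\mid v')=1$ and $P(v\mid\neg v')=0$ for every arc $v'\to v$ of $P_2$.

Let all atoms of $A$ equal one fair coin, and let all others be zero. This satisfies the sentences. Every atom other than $u$ is constant or has a parent in $A$, so its assertion holds. The same is true of $u$ if it has a parent in $A$.

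Otherwise $Z=\varnothing$, and $B_i\subseteq\mathrm{de}(u)$ by Lemma 1. The paths $P_1$ and $P_2$ avoid $\mathrm{pa}(u)$, so $A\subseteq\mathrm{de}(u)$. All atoms of $\mathrm{nd}(u)$ are then constant, and the assertion of $u$ holds. We have a model with $P(v_1\mid v_2)=1$.

In a product model, $\Pi_i$ is constant. Summing out $\Delta$ then shows that $B_i$ is independent of $V\setminus(B_i\cup\Delta)$. Since $v_2$ almost surely equals an atom of $B_i$, we get $P(v_1\mid v_2)=\frac12$. Both atoms lie in the family $S_h$, so (ii) fails. □

### B.3 Proof of Theorem 3

Use the natural frame that lists the components of $K$ first. Make $2m+3$ copies of the tables $\kappa_i$, the message equations and the local rows, *sharing the tables $\theta_v$ among all copies*. Add nonnegative weights that sum to one. Impose the sentences, the row $\lambda\beta=1$ and the objective on the weighted averages of $q_i,\alpha,\beta$. This is a quadratic program of the stated size.

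By Lemma 2, every copy satisfies (1) with the same $\theta$. For fixed $\theta$, equation (1) is linear in $p$, so the mixture satisfies it too. This proves soundness.

For completeness, Lemmas 2 and 3 let us start from a model $p=p(x_K)\prod_{B_i\not\subseteq K}\kappa_i$. For each component $B\subseteq K$, partition the support of $p(x_B)$ into maximal flip-connected classes. Let $c_B$ be the class of $x_B$, and let $c=(c_B)_B$.

Lemma 4, with $\Pi=\varnothing$ and $Y=K\setminus B$, shows that $x_B$ is independent of $x_{K\setminus B}$ given $c_B$. The other classes are functions of $x_{K\setminus B}$. Hence the components of $K$ are mutually independent given $c$, and

$$p=\sum_{c:\,p(c)>0}p(c)\,p^c,\qquad p^c=\prod_{B\subseteq K}p(x_B\mid c_B)\prod_{B_i\not\subseteq K}\kappa_i.$$

Each $p^c$ satisfies the local rows with the tables $\theta$ of $p$. Inside $K$, a local row is a homogeneous linear equation in the probabilities of two states that differ by one flip. Conditioning on a class multiplies both by the same factor. Outside $K$, the local rows constrain only the rows of $\kappa_i$ whose context has positive probability. Any context that has positive probability under $p^c$ also has it under $p$.

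Associate with $p^c$ the vector in $\mathbb R^{2m+2}$ that lists $P(a\wedge e)$, $P(e)$, and both $P(\varphi\wedge\psi)$ and $P(\psi)$ for each sentence. By Carathéodory's theorem, the vector of $p$ is a convex combination of at most $2m+3$ of these vectors. This gives a feasible point with the same objective value.

The last statement follows from Proposition 1(a), with $K$ the union of all parentless components. □

## C LOWER BOUNDS

We first encode an exponentially large system of equations in a small LCN. We then use one quadratic equation to force exponentially many unknowns to be Boolean.

### C.1 Encoding Additive Systems

Call a predicate on pairs $r,s\in\{0,1\}^L$ *simple* if it is decided by a deterministic automaton with $O(1)$ states that reads $(r_i,s_i)$ at step $i$. The transitions may depend on $i$ and must be constructible in polynomial time.

Any Boolean combination of $O(1)$ simple predicates is simple. So is any predicate on $O(1)$ bits. For aligned binary fields, written least significant bit first, equality, succession and comparison with a given number are simple.

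An *additive system* has unknowns $y(s)\in[0,1]$ for $s\in\{0,1\}^L$, distinguished addresses $s_0,\dots,s_3$, and equations

$$y(f_1(r))+y(f_2(r))=y(f_3(r))\quad(r\in E),\qquad y(s_0)=1,\qquad y(s_2)=y(s_1)^2.$$

Here $E\subseteq\{0,1\}^L$, and the three addresses $f_h(r)$ are distinct for each $r\in E$. We require each predicate "$r\in E$ and $s=f_h(r)$" to be simple. The *output* of a solution is $y(s_3)$.

**Lemma 5 (encoding).** *From an additive system one can construct, in polynomial time, an LCN in $\mathcal C_{O(1)}$ with $O(L)$ atoms, in which the values of $P(W)$ are exactly the outputs of the system.*

*Proof.* To *define* an atom $H$ as $\psi$ means to add the sentences $P(H\mid\psi)=1$ and $P(H\mid\neg\psi)=0$. The LCN has five parts.

1. **Addresses.** The atoms $X=(X_1,\dots,X_L)$ satisfy $P(X_1)=P(X_{i+1}\mid X_i)=P(X_{i+1}\mid\neg X_i)=\frac12$. The atoms $Y=(Y_1,\dots,Y_L)$ satisfy the same sentences.
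2. **Replies.** For $h=1,2$, require $P(A_h\leftrightarrow A_h'\mid X_L)=P(A_h\leftrightarrow A_h'\mid\neg X_L)=1$. Likewise require $P(D\leftrightarrow D'\mid Y_L)=P(D\leftrightarrow D'\mid\neg Y_L)=1$.
3. **Automaton.** Define $O(1)$ state bits $H_i$ from $H_{i-1},X_i,Y_i$, starting from a fixed state. Choose them so that $H_L$ determines the three predicates "$X\in E$ and $Y=f_h(X)$" and the four predicates "$Y=s_h$".
4. **Tests.** Define $O$ as the conjunction of the following tests, written in terms of $H_L,A_1,A_2,D$, and require $P(O)=1$.
   - $A_1$ and $A_2$ are not both true.
   - If $Y=s_0$, then $D$ is true.
   - If $X\in E$ and $Y$ equals $f_1(X)$, $f_2(X)$ or $f_3(X)$, then $D$ equals $A_1$, $A_2$ or $A_1\vee A_2$, respectively.
5. **Readout.** Add parentless atoms $C,U,U',W$, with $P(C)=\frac12$. For each pair $(\chi,h)$ among $(U,1)$, $(U',1)$, $(U\wedge U',2)$ and $(W,3)$, define a new atom $M$ as $(C\wedge\chi)\vee(\neg C\wedge\neg D)$. Require $P(M\mid Y=s_h)=\frac12$, writing the condition in terms of $H_L$.

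The only cycles are the three undirected edges of part 2. Take the path of clusters $\{X_{i-1},X_i,Y_{i-1},Y_i\}\cup H_{i-1}\cup H_i$ for $2\le i\le L$. Append one cluster containing $X_L,Y_L,H_L$ and the $O(1)$ remaining atoms. This junction tree has constant width and hosts every family.

*From a model to a solution.* Apply (1) to $X_L,\dots,X_1$ in turn. It follows that $X$ is uniform and independent of $(Y,D)$. Similarly, $Y$ is uniform and independent of $(X,A_1,A_2)$. Hence every pair of addresses has positive probability, and we can write

$$y(s)=P(D\mid X=r,Y=s),\qquad a_h(r)=P(A_h\mid X=r,Y=s),$$

where the first quantity does not depend on $r$ and the second does not depend on $s$. The tests give $y(s_0)=1$ and, for $r\in E$,

$$y(f_1(r))=a_1(r),\qquad y(f_2(r))=a_2(r),\qquad y(f_3(r))=a_1(r)+a_2(r).$$

By (1), the atoms $C,U,U',W$ and the vector $(Y,D)$ are mutually independent. Therefore

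$$P(M\mid Y=s_h)=\tfrac12P(\chi)+\tfrac12(1-y(s_h)),\tag{2}$$

and the readout sentences say that $P(\chi)=y(s_h)$. Thus $y(s_2)=P(U)P(U')=y(s_1)^2$ and $P(W)=y(s_3)$.

*From a solution to a model.* Draw $X$, $Y$ and $C$ uniformly. Draw $U,U',W$ with success probabilities $y(s_1),y(s_1),y(s_3)$. Draw an auxiliary $\omega$ uniformly from $[0,1)$. All these draws are independent.

Given $X=r\in E$, set

$$A_1=\mathbf 1[\omega<y(f_1(r))],\qquad A_2=\mathbf 1[y(f_1(r))\le\omega<y(f_3(r))].$$

For $r\notin E$, set $A_1=A_2=0$. Given also $Y=s$, set $D=A_2$ if $r\in E$ and $s=f_2(r)$, and otherwise set $D=\mathbf 1[\omega<y(s)]$. Let $A_h'=A_h$ and $D'=D$, and evaluate the defined atoms.

In every case $P(D\mid X=r,Y=s)=y(s)$, and the law of $(A_1,A_2)$ given $(X,Y)$ depends only on $X$. The tests hold by construction, and the readout sentences hold by (2).

It remains to check (1). Reply atoms and defined atoms are functions of their parents. Any other atom $v$ lies on no cycle, so $\mathrm{nd}(v)$ is closed under taking parents. The defined atoms in $\mathrm{nd}(v)$ are therefore functions of its other atoms, and can be ignored.

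For $v=X_i$, those other atoms are $X_{<i},Y,D,D',C,U,U',W$. The atom $X_i$ is independent of them, because the law of $D$ given $(X,Y)$ does not depend on $X$. The argument for $Y_i$ is symmetric. Each of $C,U,U',W$ is independent of all the other atoms that are not defined atoms. □

### C.2 Linear Templates

A *template* is a linear equation or inequality with $O(1)$ terms and fixed integer coefficients, over unknowns in $[0,1]$. It is imposed for every binary index $j$ satisfying a simple predicate. Each unknown in it has one of $O(1)$ names and an index $g(j)$, where "$j'=g(j)$" is simple.

**Lemma 6 (templates).** *A constant number of templates can be expressed by the linear equations of an additive system, using auxiliary unknowns and $O(1)$ extra address bits.*

*Proof.* The constant $1$ is available as $y(s_0)$. With fresh unknowns $g,h,h'$, the equations $h+g=1$, $g+h'=1$ and $h+h'=u$ express $h=u/2$.

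Write each inequality as $u_1+\dots+u_a\le u_1'+\dots+u_b'$ with $a,b\ge1$. Each term is an unknown or $1$, and repetitions are allowed. Halve every occurrence separately $d$ times, where $2^d\ge a+b$. Introduce fresh unknowns for the partial sums, which now lie in $[0,1]$. Finally, require the left sum plus a fresh slack to equal the right sum. Treat an equation as two inequalities.

Each instance of a template uses $O(1)$ auxiliary unknowns and $O(1)$ equations, each on three distinct unknowns. Address every unknown and equation by a label of constant length followed by its index. The predicates "$r\in E$ and $s=f_h(r)$" are then Boolean combinations of $O(1)$ simple predicates. □

### C.3 Forcing Boolean Values

Let $N$ be a power of two. For $0\le j<N$, take unknowns $z_j,t_j,\sigma_j,\eta_j\in[0,1]$. With $t_N=\sigma_N=0$, impose

$$4t_j=3z_j+t_{j+1},\qquad16\sigma_j=9z_j+6\eta_j+\sigma_{j+1},\qquad\eta_j\ge z_j+t_{j+1}-1,\qquad\sigma_0=t_0^2.\tag{3}$$

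The linear conditions are templates, with separate ones for $j=N-1$. The last condition is the one quadratic equation that an additive system allows.

**Lemma 7 (digits).** *A vector $z$ extends to a solution of (3) if and only if $z\in\{0,1\}^N$. In that case $t_0=3\sum_jz_j4^{-j-1}$.*

*Proof.* If $z$ is Boolean, define $t_j$ by the recursion, and put $\eta_j=z_jt_{j+1}$ and $\sigma_j=t_j^2$. These values lie in $[0,1]$ and satisfy (3).

Conversely, take a solution and let $\delta_j=\sigma_j-t_j^2$. Abbreviate $z=z_j$ and $t=t_{j+1}$. Then

$$16\delta_j=9z(1-z)+6(\eta_j-zt)+\delta_{j+1}.$$

The constraints give $\eta_j-zt\ge-zt$ and $\eta_j-zt\ge-(1-z)(1-t)$. Averaging these with weights $1-z$ and $z$ gives $\eta_j-zt\ge-z(1-z)$. Hence $16\delta_j\ge3z_j(1-z_j)+\delta_{j+1}$. Since $\delta_0=\delta_N=0$,

$$0\ge3\sum_j16^{-j-1}z_j(1-z_j),$$

so every $z_j$ is $0$ or $1$. The formula for $t_0$ follows from the recursion. □

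### C.4 Proof of Theorem 4

Let $w_0$ be the larger of the two constant widths obtained below.

**Part (a).** Apply Lemmas 5 and 6 to (3), with $N=2^b$ and output $t_0$. The LCN has $n=\Theta(b)$ atoms. By Lemma 7, $P(W)$ takes exactly $2^N$ values.

The feasible set of an exact program with a continuous objective therefore has at least $2^N$ connected components. We may assume $d\ge2$. Replace each inequality $f\ge0$ by $f=\xi^2$, with a new variable $\xi$. The result is a real algebraic set in $\mathbb R^\nu$, where $\nu$ is at most the size of the program. It projects onto the feasible set, so it also has at least $2^N$ connected components.

A common zero set in $\mathbb R^\nu$ of polynomials of degree at most $d$ has at most $d(2d-1)^{\nu-1}$ connected components (Milnor, 1964). Hence $\nu\ge N/\log_2(2d)$.

**Part (b), hardness.** We use the following result of Gottesman & Irani (2009, Theorem 2.2 of the arXiv version). There is a fixed tile set $\mathcal T$, with fixed horizontal and vertical compatibility relations and a designated tile, for which this problem is NEXP-complete: given $M$ in binary, can the $M\times M$ grid be tiled with the designated tile in all four corners?

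Number the tiles from $1$. Split the index $j$ in (3) into a tile field $\tau$ of constant length and two coordinate fields of $O(\log M)$ bits. The unknown $z_0$ then belongs to no tile, and we use it as a switch. Add these templates:

- $\sum_{\tau\in\mathcal T}z_{(\tau,\gamma)}=z_0$ for every grid cell $\gamma$;
- $z_{(\tau,\gamma)}+z_{(\tau',\gamma')}\le1$ for adjacent cells $\gamma,\gamma'$ and each pair of tiles forbidden in that position;
- $z_{(\tau,\gamma)}=z_0$ for the designated tile $\tau$ and each corner $\gamma$.

They use only equality, succession and comparison with given numbers. By Lemma 7, the vector $z$ is Boolean in every solution. The vector $z=0$ always extends to a solution, and a solution with $z_0=1$ exists exactly when a tiling does.

Take $z_0$ as the output. Lemmas 5 and 6 give, in polynomial time, a consistent LCN with $\overline P(W)=1$ if a tiling exists and $\overline P(W)=0$ otherwise.

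**Part (b), membership.** Each atom has at most $w_0$ parents, so the tables $\theta$ in (1) have $O(n)$ entries in total. For fixed $\theta$, the model conditions and $P(W)\ge c$ are linear in $p$. After adding slacks, they read $A(\theta)y=b$ and $y\ge0$, where $A$ has exponential size and entries affine in $\theta$.

A feasible system of this form has a solution supported on linearly independent columns. Guess these columns, and equally many rows that give a nonsingular square submatrix. We must decide whether, for some valid $\theta$, this submatrix is nonsingular and its solution is nonnegative and satisfies all rows.

By Cramer's rule, these are exponentially many sign conditions on polynomials in $\theta$ of exponential degree. As there are only $O(n)$ variables, the polynomials can be written out in exponential time by interpolation. A system of $s$ sign conditions of degree at most $d$, in $\nu$ variables and with $\Lambda$-bit integer coefficients, can be decided in time $\Lambda^{O(1)}(sd)^{O(\nu)}$ (Renegar, 1992). Here this is exponential in a polynomial of the input length, so the problem is in NEXP. □
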